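# A Short Analysis of the Active Modified Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta, Kalai and Monteleoni showed that a Perceptron with a reflection update and an adaptive query threshold learns a homogeneous half-space to error $\varepsilon$ from $\tilde O(d\log\frac1\varepsilon)$ labels, when the data is uniform on the unit sphere. We give a short, self-contained proof of this theorem, for the same algorithm. A computation in the plane and one supermartingale yield a single inequality about the run. The bounds on labels, mistakes and unlabeled points all follow from that inequality by deterministic counting, with a slightly better dependence on the confidence parameter.

**Keywords:** active learning, perceptron, label complexity, selective sampling

## 1. Introduction

An active learner sees unlabeled points cheaply and pays for each label that it requests. The standard example in which this freedom pays off is that of a half-space through the origin in $\mathbb R^d$, with data drawn uniformly from the unit sphere. Reaching error $\varepsilon$ takes about $d/\varepsilon$ random labels, but only about $d\log\frac1\varepsilon$ well-chosen ones.

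Dasgupta, Kalai and Monteleoni (2009), henceforth DKM, obtained this saving with the following algorithm, the *active modified Perceptron*.¹

```
Inputs: dimension d, label budget L, patience R.
Query the label y_0 of x_0.  Set v = y_0 x_0,  s = 1/√d,  k = 0.
For t = 1,2,..., until the stream ends or L more labels have been queried:
    Predict SGN(v·x_t).
    If |v·x_t| ≤ s, query y_t, and then:
        if y_t (v·x_t) < 0:  v ← v − 2(v·x_t)x_t,  k ← 0.     (update)
        else:                k ← k + 1.
        if k = R:            s ← s/2,  k ← 0.                 (halving)
Output v.
```

We prove their main result (their Theorem 3) in the following form.

**Theorem 1** *Let $d\ge2$ and $0<\varepsilon,\delta\le\frac12$. There are integers*
$$R=O\left(\log\tfrac d\delta+\log\log\tfrac1\varepsilon\right),\qquad K=O\left(d\log\tfrac1\varepsilon+\log\tfrac1\delta\right),\qquad L=2RK$$
*with the following property. Run the algorithm on a stream $x_0,\dots,x_N$ of independent uniform points of the unit sphere, labeled by a homogeneous half-space, where $K/\varepsilon\le N\le\infty$. It requests at most $L+1$ labels. With probability at least $1-\delta$, it makes $O(L)$ mistakes, counting those on unqueried points, and its output has error at most $\varepsilon$.*

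Thus $\tilde O(\frac d\varepsilon\log\frac1\varepsilon)$ unlabeled points suffice, and the numbers of labels and mistakes are $\tilde O(d\log\frac1\varepsilon)$. Here $\tilde O$ hides factors of $\log d$, $\log\frac1\delta$ and $\log\log\frac1\varepsilon$. The explicit bound of DKM is $L=O(Rd\log\frac1{\varepsilon\delta})$, which Theorem 1 implies.

The proof has two ingredients.

GEOMETRIC STEP.

Inside the error region we mark out a box in polar coordinates, whose points we call *good*. It holds a constant fraction of the region. Its points are far enough from both decision boundaries to give substantial updates. They are also near enough to the current boundary that all of them are queried, unless the threshold $s$ has fallen too low.

PROBABILISTIC STEP.

We charge each step a cost that accounts for elapsed time, mistakes and small margins together. We then show that, from any update or halving onward,
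$$\text{cost}\;<\;600\cdot(\text{number of good points})+R .$$
Applied between consecutive changes of $(v,s)$, this inequality prevents the threshold from falling too low. Applied from the start of the run, it gives all the bounds of the theorem.

These two steps occupy Sections 4 and 5.

¹ The count of correct predictions restarts after a halving. DKM's pseudocode does not spell this out, but their analysis assumes it: in their Equation (8), the $R$ examples preceding a halving all share one threshold.

## 2. Related Work

An exponential saving in labels for this problem was established by Freund et al. (1997), for query-by-committee with a random target. DKM reached it using the reflection update of Motzkin and Schoenberg (1954). Their argument is the closest to ours, and we know of no simpler published analysis of their algorithm. We keep four of its ideas:

- the potential $1-u\cdot v$, where $u$ is the target;
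- the notion of an update that shrinks this potential by a factor $1-\Omega(1/d)$;
- the invariant that $s\sqrt d$ is at least a constant times the error;
- the counting of labels by updates and halvings.

What we replace is the probabilistic analysis. DKM start from a two-sided estimate for the measure of a band. They bound in turn the probability of progress given a mistake, of a mistake given a query, of a query given a mistake, and of progress given both. They then control three separate failure events. Our proof needs none of these conditional estimates and has one failure event.

Comparable label bounds are known for other algorithms. The margin-based methods of Balcan et al. (2007) and Balcan and Long (2013) store labeled points and fit a consistent separator in each round, and their analysis rests on VC theory. Yan and Zhang (2017) keep the reflection update, but replace the adaptive threshold by a preset schedule of bands $b/2\le v\cdot x\le b$. They analyze it epoch by epoch with martingale concentration, and their algorithm also tolerates noise. Cui et al. (2026) study selection schedules for online active learning with Gaussian data.

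Our tools are not new. Tan and Vershynin (2017) analyze a Kaczmarz method using the independence of radius and angle in the plane of two separators, together with a supermartingale maximal inequality. Diakonikolas et al. (2023) use a polar box inside the error region to find mistakes of large margin. Exponential supermartingales that compare a sum with its conditional means are classical (see Freedman, 1973). Our contribution is to choose the box and the cost so that one inequality governs the entire run, including the adaptive threshold.

## 3. Preliminaries

Let $S$ be the unit sphere in $\mathbb R^d$ and let $u\in S$ be the target, so that $x$ has label $\mathtt{SGN}(u\cdot x)$. A point $x$ is a *mistake* for $v$ if $(v\cdot x)(u\cdot x)<0$. Ties have probability zero and are ignored.

Fix $v\in S$ at angle $\theta\in[0,\frac\pi2]$ from $u$. In a plane containing both vectors, choose orthonormal coordinates with $v=(0,1)$ and $u=(-\sin\theta,\cos\theta)$. Write the projection of $\sqrt d\,x$ onto this plane as $\pm\rho(\cos\alpha,\sin\alpha)$, with $\rho\ge0$ and $\alpha\in[0,\pi)$. Then, with the same sign in both formulas,
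$$v\cdot x=\pm\frac{\rho\sin\alpha}{\sqrt d},\qquad u\cdot x=\pm\frac{\rho\sin(\alpha-\theta)}{\sqrt d}. \tag{1}$$
For uniform $x\in S$, rotational symmetry makes $\alpha$ uniform and independent of $\rho$. The mistakes are the points with $0<\alpha<\theta$, so the error of $v$ is $\varepsilon(v)=\theta/\pi$.

We need only two moments of the radius:
$$E[\rho^2]=2,\qquad E[1/\rho]\le\sqrt{\pi/2}. \tag{2}$$
The first holds because each coordinate of $\sqrt d\,x$ has second moment $1$. For the second, write $x=z/\|z\|$ with $z$ a standard Gaussian vector, so that $x$ is independent of $\|z\|$. The projection of $z$ is a standard planar Gaussian vector of length $\rho\|z\|/\sqrt d$. Hence
$$E[1/\rho]\cdot E\big[\sqrt d/\|z\|\big]=\int_0^\infty\frac1r\, re^{-r^2/2}\,dr=\sqrt{\pi/2}.$$
The second factor on the left is at least $1$ by Jensen's inequality, since $E\|z\|^2=d$.

For $\theta\in[0,\frac\pi2]$ and $\lambda\in[0,1]$, concavity gives $\sin\lambda\theta\ge\lambda\sin\theta$, and in particular $\sin\theta\ge2\theta/\pi$. Since $1-\cos\theta=2\sin^2(\theta/2)=\sin^2\theta/(1+\cos\theta)$, we get
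$$(\theta/\pi)^2\le1-\cos\theta\le\sin^2\theta. \tag{3}$$

The one result we quote is the maximal inequality of Ville (1939): if $Z_0=1,Z_1,Z_2,\dots$ is a nonnegative supermartingale, then $P[\sup_nZ_n\ge a]\le1/a$ for every $a>0$.

## 4. The Reflection Update

The update $v'=v-2(v\cdot x)x$ is a reflection, so $v'\in S$. When $x$ is a mistake,
$$u\cdot v'=u\cdot v+2|v\cdot x|\,|u\cdot x|. \tag{4}$$
The initial hypothesis has $u\cdot v=|u\cdot x_0|\ge0$. So the angle to $u$ starts in $[0,\frac\pi2]$ and never increases.

**Definition 2** *Let $v\in S$ be at angle $\theta\le\frac\pi2$ from $u$. A point $x$ is* close *if $|v\cdot x|\le\theta/\sqrt d$. It is* good *if $\frac\theta8<\alpha<\frac\theta4$ and $\frac14\le\rho\le2$.*

Neither notion refers to the algorithm's threshold.

**Lemma 3** *(a) For uniform $x\in S$, we have $P[x\text{ is close}]\le4\varepsilon(v)$ and $P[x\text{ is good}]\ge\varepsilon(v)/48$.*

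*(b) Every good point $x$ is a mistake, satisfies $|v\cdot x|\le\theta/(2\sqrt d)$, and gives an update with*
$$1-u\cdot v'\le\Big(1-\frac1{100d}\Big)(1-u\cdot v).$$

**Proof** (a) For $a\in[0,1]$ we have $P[\sin\alpha\le a]=\frac2\pi\arcsin a\le a$, and the bound is trivial for $a>1$. By (1), (2) and independence,
$$P[x\text{ is close}]=P[\sin\alpha\le\theta/\rho]\le\theta\,E[1/\rho]\le\theta\sqrt{\pi/2}\le4\theta/\pi .$$
Markov's inequality and (2) give $P[\rho>2]\le\frac12$ and $P[\rho<\frac14]\le\frac14\sqrt{\pi/2}<\frac13$. So $x$ is good with probability at least $\frac16\cdot\frac{\theta}{8\pi}$.

(b) A good point has $0<\alpha<\theta$ and $\rho\sin\alpha\le2\cdot\frac\theta4$, which gives the first two claims. By (1), (4), concavity and (3), the update increases $u\cdot v$ by
$$\frac{2\rho^2}{d}\sin\alpha\,\sin(\theta-\alpha)\;\ge\;\frac1{8d}\cdot\frac{\sin\theta}8\cdot\frac{3\sin\theta}4\;\ge\;\frac{1-\cos\theta}{100d}. \qquad\blacksquare$$

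## 5. Analysis of the Active Algorithm

Step $t\ge1$ handles $x_t$, whether or not its label is queried. Let $v_t$, $s_t$, $\theta_t$ and $\varepsilon_t=\theta_t/\pi$ be the hypothesis, threshold, angle and error after $t-1$ steps.

Cut the run into *phases* after every update and every halving. All steps of a phase use the same $v$ and $s$, and a phase contains at most $R$ queries. There are at most $L$ phases, since each begins at step 1 or just after one of the first $L-1$ queries of the loop.

Classifying $x_t$ with respect to $v_t$, define the cost and the gain of step $t$ by
$$c_t=\varepsilon_t+\mathbf 1[x_t\text{ is a mistake}]+\mathbf 1[x_t\text{ is close}],\qquad g_t=\mathbf 1[x_t\text{ is good}].$$
Write $c(I)$ and $g(I)$ for their sums over an interval $I$ of steps of the run.

**Lemma 4** *With probability at least $1-L\,2^{-R/600}$, every interval $I$ that begins at the first step of a phase satisfies*
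$$c(I)<600\,g(I)+R. \tag{5}$$

**Proof** We have $2^y\le1+y$ for $y\in[0,1]$, and $2^{-g_t}=1-g_t/2$. Therefore
$$W_t:=2^{\,c_t/600-g_t}\le1+\frac{c_t}{600}-\frac{g_t}2 .$$
Given $x_0,\dots,x_{t-1}$, the point $x_t$ is uniform. By Lemma 3(a), the conditional mean of $W_t$ is at most $1+\frac{6\varepsilon_t}{600}-\frac{\varepsilon_t}{96}\le1$.

Fix $j\le L$. Let $Z_n$ be the product of $W_t$ over those steps $t\le n$ that are executed and lie in phase $j$ or later. Whether $t$ is such a step is determined by $x_0,\dots,x_{t-1}$, so $Z_n$ is a nonnegative supermartingale with $Z_0=1$. If (5) fails for an interval beginning with phase $j$, then $Z_n\ge2^{R/600}$ for some $n$. By Ville's inequality this has probability at most $2^{-R/600}$. Now sum over $j$. ■

The rest of the argument is deterministic. We restate the theorem with explicit conditions on the parameters.

**Theorem 1 (explicit form)** *Let $D,R,L$ be positive integers, put $K=D+R$, and suppose that*
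$$D\ge120000\,d\ln\tfrac1\varepsilon,\qquad R\ge600\log_2\tfrac L\delta,\qquad L\ge2RK,\qquad N\ge K/\varepsilon .$$
*With probability at least $1-\delta$, the algorithm makes fewer than $600L+R$ mistakes and outputs a hypothesis of error at most $\varepsilon$.*

**Proof** Every band $|v\cdot x|\le s$ has positive probability, so the run ends almost surely even if $N=\infty$. Assume the conclusion of Lemma 4, which holds with probability at least $1-\delta$.

*The threshold.* We claim that at all times, including the end of the run,
$$s_t\ge\frac{\theta_t}{2\sqrt d}. \tag{6}$$
This holds initially because $\theta_1\le\pi/2$. The angle never increases, so a first violation must come from a halving. That halving ends a phase $I$ with $R$ queries and no update, whose threshold and angle satisfy
$$\frac{\theta}{2\sqrt d}\le s<\frac{\theta}{\sqrt d}.$$
By the left inequality and Lemma 3(b), a good point would have been queried and caused an update, so $g(I)=0$. By the right inequality every queried point is close, so $c(I)\ge R$. This contradicts (5), and (6) follows.

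*Mistakes.* By (6) and Lemma 3(b), every good point of the run is queried and causes an update. In particular there are at most $L$ good points. Applying (5) to the whole run shows that there are fewer than $600L+R$ mistakes.

*Final error.* Suppose that the error still exceeds $\varepsilon$ after the steps $I=\{1,\dots,n\}$. We show that the run does not stop there. The potential $1-u\cdot v$ starts at no more than $1$, never increases, and contracts at every good point. By (3),
$$\varepsilon^2<1-u\cdot v_{n+1}\le\exp\Big(-\frac{g(I)}{100d}\Big).$$
So $g(I)<200\,d\ln\frac1\varepsilon$. Since $\varepsilon_t>\varepsilon$ throughout $I$, inequality (5) gives
$$n\varepsilon+(\text{number of mistakes in }I)\;\le\;c(I)\;<\;D+R=K .$$
Hence $n<K/\varepsilon\le N$, and the stream has not run out.

The same inequality shows that $I$ contains fewer than $K$ updates. If it contains $h$ halvings, then (6) gives $2^{-h}=s_{n+1}\sqrt d\ge\theta_{n+1}/2>\varepsilon$. So $I$ meets fewer than $K+\log_2\frac1\varepsilon+1\le2K$ phases, and contains fewer than $2RK\le L$ queries. The label budget has not run out either. The run therefore stops only when the error is at most $\varepsilon$. ■

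To obtain the form stated in the introduction, take
$$D=\big\lceil120000\,d\ln\tfrac1\varepsilon\big\rceil,\qquad R=\big\lceil2400\log_2\tfrac{4D}\delta\big\rceil,\qquad L=2R(D+R)\le4R^2D .$$
Then $R\ge40000$, so $1200\log_2R\le R/2$, and
$$600\log_2\tfrac L\delta\le600\log_2\tfrac{4D}\delta+1200\log_2R\le R,$$
as required. These values satisfy $R=O(\log\frac d\delta+\log\log\frac1\varepsilon)$ and $K=O(d\log\frac1\varepsilon+\log\frac1\delta)$. Replacing $\ln\frac1\varepsilon$ by $\ln\frac1{\varepsilon\delta}$ in $D$ gives parameters of the orders chosen by DKM, so their setting is covered as well.

## 6. Discussion and Conclusions

The proof is short because it follows the raw stream, in which every point is uniform. It never has to describe the distribution of the points that pass the filter. Table 1 shows what becomes of each part of the original argument.

| Task | DKM (2009) | This paper |
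|---|---|---|
| Geometry of the sphere | Two-sided band estimate from surface areas (Lemma 4) | Two moments, (2) |
| Progress of updates | Lemmas 6 and 11, then Markov's inequality | Lemma 3 |
| Threshold stays large | Lemmas 8 and 9 | (5) on one phase |
| Unqueried mistakes | Lemma 10, then a Chernoff bound | (5) on the whole run |
| Length of the stream | Remark on expected waiting times | (5) on an initial segment |

Table 1: The two proofs compared. Lemma numbers in the middle column are those of DKM.

We have chosen constants for ease of checking. In particular, our constant in the patience $R$ is much larger than DKM's. The analysis leaves two questions about this algorithm.

1. Only $O(K)$ mistakes occur before the error reaches $\varepsilon$, and the extra factor $R$ in the label bound comes from allowing every phase its maximum length. How much of this factor is needed?

2. The proof of (6) uses the fact that the angle never increases, which fails when labels are noisy. Is there an adaptive threshold rule for which a single inequality like (5) still suffices under noise?

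## References

M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In *Proc. 20th Annual Conference on Learning Theory*, 2007.

M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *Proc. 26th Annual Conference on Learning Theory*, 2013. arXiv:1211.1082.

H. Cui, F. Mignacco, and F. Mori. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.

S. Dasgupta, A. T. Kalai, and C. Monteleoni. Analysis of perceptron-based active learning. *Journal of Machine Learning Research*, 10:281–299, 2009.

I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Self-directed linear classification. arXiv:2308.03142, 2023.

D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1(6):910–925, 1973.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28(2–3):133–168, 1997.

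T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6(3):393–404, 1954.

Y. S. Tan and R. Vershynin. Phase retrieval via randomized Kaczmarz: Theoretical guarantees. arXiv:1706.09993, 2017.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, Paris, 1939.

S. Yan and C. Zhang. Revisiting Perceptron: Efficient and label-optimal learning of halfspaces. In *Advances in Neural Information Processing Systems 30*, 2017. arXiv:1702.05581.
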